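\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\var}{\mathsf{var}}
\newcommand{\past}{\mathsf{past}}
\newcommand{\lost}{\mathsf{lost}}
\newcommand{\st}{\mathsf{star}}
\newcommand{\adobdd}{\wedge_d\text{-OBDD}}
\newcommand{\adfbdd}{\wedge_d\text{-FBDD}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A non-FPT lower bound for decision DNNF\\ guided by a sublinear power of $n$ vtrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct CNF-formulas with $n$ variables and incidence treewidth at most $k$ on which a decision DNNF needs size $n^{\Omega(k)}$ if each of its AND-nodes respects one of $n^{1-\delta}$ vtrees, where $\delta>0$ is fixed and $n$ is large compared with $k$. The decision nodes are unconstrained. The theorem also covers OBDD with decomposable AND-nodes, so it contains both lower bounds of Cal\`i, Capelli and Razgon, and the case of a single vtree answers a question of Cal\`i and Razgon. The number of vtrees is nearly optimal for our formulas, since they have FPT-size circuits using $n$ vtrees.
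\end{abstract}

\section{Introduction}
\label{sec:intro}

Most exact solvers for \#SAT, the problem of counting the models of a CNF-formula, implement exhaustive DPLL~\cite{BDP03}. This algorithm branches on variables, splits the current formula into parts with disjoint variables, and caches its results. Its trace is a circuit known as a decision DNNF, or decDNNF~\cite{HD05}, in which branchings become decision nodes and splits become $\wedge$-nodes. A rule that limits how a solver may branch or split therefore defines a class of decDNNF, and a size lower bound for the class applies to the running time of every solver obeying the rule.

Formulas of small treewidth are a natural test for such rules. Those of primal treewidth $k$ have decDNNF of FPT size, that is, of size $f(k)|F|^{O(1)}$~\cite{OD14}. For the more general parameter of incidence treewidth, \#SAT remains fixed-parameter tractable~\cite{SS10} and there are deterministic DNNF of FPT size~\cite{BCMS15}, but these results use dynamic programming instead of branching. Branching alone achieves $|F|^{O(k)}$, even with a fixed order of the variables~\cite{Razgon14}.

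Cal\`i, Capelli and Razgon~\cite{CCR17} proved that two classes of decDNNF need size $n^{\Omega(k)}$ on some formulas with $n$ variables and incidence treewidth $k$. In an $\adobdd$, all paths follow one order of the variables. In a structured decDNNF, both the $\wedge$-nodes and the decision nodes follow one vtree, which is a recursive partition of the variables. Both proofs depend on the constraint placed on the decision nodes. Cal\`i and Razgon~\cite{CR25} later introduced \emph{structured $\adfbdd$}, where only the $\wedge$-nodes follow the vtree. They showed that this class has FPT-size representations for formulas that have bounded primal treewidth after constantly many clauses are deleted, which include the hard instances of~\cite{CCR17}. They asked whether the same holds for all formulas of bounded incidence treewidth.

We show that it does not, and that the bound $n^{\Omega(k)}$ holds for a much larger class. We let the circuit use up to $n^{1-\delta}$ vtrees, for any fixed $\delta>0$, and we require only that each $\wedge$-node be \emph{guided} by one of them. A vtree can guide an $\wedge$-node in two ways: by separating its two inputs, as in a structured circuit, or by separating its variables from those tested before it, as in an ordered circuit. The two ways may be mixed freely. With one vtree, the class already contains the three classes above. Our bound holds as soon as $n$ exceeds a fixed power of $k$, depending on $\delta$, and by~\cite{Razgon14} its exponent is optimal up to a factor depending on $\delta$.

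We also show that our instances have decDNNF of size $2^{O(k^2)}n^2$ that use at most $n$ vtrees. So the number of vtrees is nearly optimal for these instances, and they give no lower bound for unrestricted decDNNF. They do give a superpolynomial separation between unrestricted decDNNF and the guided ones.

Several ideas come from earlier work. Long clauses are used to obstruct $\wedge$-nodes in~\cite{CCR17,CR25}. Razgon~\cite{Razgon14,Razgon16} introduced thickened trees as hard instances, together with the method of bounding, by means of a matching, the probability that a random model reaches a given node. In~\cite{Razgon25} he applies this method along a main path of a decDNNF whose $\wedge$-nodes all have one small input. Our $\wedge$-nodes may be balanced, and we need two new ingredients. The first is a deletion process which finds a large part of the formula that none of the vtrees can help to decompose. The second is the use of $k$ long clauses whose true literals are rare and randomly placed, so that the circuit has to remember where it found them.

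Section~\ref{sec:def} fixes the definitions. The lower bound is proved in Section~\ref{sec:lb} and the upper bound in Section~\ref{sec:ub}. Section~\ref{sec:future} lists two questions.

\section{Preliminaries}
\label{sec:def}

\subsection{Boolean functions}

Logarithms are in base $2$, and $[k]=\{1,\dots,k\}$. We view a CNF-formula $F$ as a set of clauses and write $\var(F)$ for its set of variables. An \emph{assignment} gives a value in $\{0,1\}$ to every variable of $F$, and it is a \emph{model} if it satisfies all clauses. To \emph{flip} a variable is to change its value.

\subsection{Graphs}

\paragraph{Matchings and trees.} A \emph{matching} is a set of pairwise disjoint edges. In a rooted tree $H$, the subtree formed by a node $v$ and its descendants is written $H_v$. The \emph{height} of $v$ is the height of $H_v$, so leaves have height $0$.

\paragraph{Treewidth.} A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of vertices, called bags, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. The \emph{treewidth} is the least $w$ for which there is a tree decomposition with bags of size at most $w+1$.

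\paragraph{Graphs for CNF-formulas.} The \emph{primal graph} of $F$ joins two variables when they occur in a common clause. The \emph{incidence graph} joins each clause to the variables occurring in it. Their treewidths are the \emph{primal} and the \emph{incidence treewidth} of $F$.

\subsection{Decision DNNF}

A \emph{decDNNF} is a directed acyclic graph with a single source, called the root. Its sinks are labelled $0$ or $1$. Any other node has two outgoing edges, and is either an \emph{$\wedge$-node} or a \emph{decision node}. A decision node tests a variable, and its outgoing edges are labelled $0$ and $1$. We write $\var(\alpha)$ for the set of variables tested at the node $\alpha$ or at its descendants, and $\past(\alpha)$ for the set of variables tested at its proper ancestors. Two conditions are required:
\begin{itemize}
\item $\past(\alpha)\cap\var(\alpha)=\emptyset$ for every node $\alpha$ (the circuit is \emph{read-once});
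\item $\var(\alpha_1)\cap\var(\alpha_2)=\emptyset$ for every $\wedge$-node with successors $\alpha_1,\alpha_2$ (the node is \emph{decomposable}).
\end{itemize}

Each node $\alpha$ computes a function $f_\alpha$, which depends only on $\var(\alpha)$. A sink computes its label, an $\wedge$-node computes the conjunction of its successors, and a decision node takes the value of the successor selected by the tested variable. The circuit computes the function of its root, and its \emph{size} is its number of nodes. An \emph{FBDD} is a decDNNF without $\wedge$-nodes.

An assignment $\tau$ \emph{reaches} $\alpha$ if some path from the root to $\alpha$ leaves each decision node by the edge that $\tau$ selects. In particular, an assignment reaching an $\wedge$-node reaches both of its successors.

\subsection{Restricted decDNNF}

\paragraph{Guided decDNNF.} A \emph{vtree}~\cite{PD08} is a rooted tree in which every inner node has two children and whose leaves are the variables. For a node $\nu$ of a vtree, $\var(\nu)$ is the set of leaves of its subtree. Let $\alpha$ be an $\wedge$-node with successors $\alpha_1,\alpha_2$. A vtree $T$ \emph{guides} $\alpha$ if at least one of the following holds.
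\begin{itemize}
\item[(S)] There are siblings $\nu_1,\nu_2$ in $T$ with $\var(\alpha_1)\subseteq\var(\nu_1)$ and $\var(\alpha_2)\subseteq\var(\nu_2)$. In this case we also say that $\alpha$ \emph{respects} $T$.
\item[(O)] There is a node $\nu$ of $T$ with $\var(\alpha)\subseteq\var(\nu)$ and $\past(\alpha)\cap\var(\nu)=\emptyset$.
\end{itemize}
A decDNNF is \emph{$t$-guided} if there is a set of at most $t$ vtrees such that every $\wedge$-node is guided by one of them.

\paragraph{Comparison with earlier restrictions.} A \emph{structured $\adfbdd$}~\cite{CR25} is a decDNNF whose $\wedge$-nodes all respect the same vtree. A \emph{structured decDNNF}~\cite{CCR17} is a structured $\adfbdd$ whose decision nodes satisfy an additional condition. An \emph{$\adobdd$}~\cite{CCR17} is a decDNNF in which all paths test variables in increasing order, for some fixed linear order.

\begin{lemma}
\label{lem:classes}
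Over two or more variables, every structured decDNNF, every structured $\adfbdd$ and every $\adobdd$ is $1$-guided.
\end{lemma}
\begin{proof}
In the first two cases (S) holds by definition. For an $\adobdd$, take the vtree that has a node for each non-empty suffix of the order, and let $\alpha$ be an $\wedge$-node. If $\var(\alpha)=\emptyset$, then (S) holds. Otherwise every variable of $\past(\alpha)$ precedes every variable of $\var(\alpha)$, so (O) holds for the suffix starting at the least variable of $\var(\alpha)$.
\end{proof}

\section{Lower bound for guided decDNNF}
\label{sec:lb}

Our main result is the following.

\begin{theorem}
\label{thm:main}
For every $\delta\in(0,1]$ there is a constant $A$ such that the following holds for all $k\ge3$ and $h\ge A\log k$. The CNF-formula $F_{k,h}$ defined below has $n=\Theta(k2^h)$ variables and incidence treewidth at most $2k$, and every $n^{1-\delta}$-guided decDNNF computing it has size at least $n^{ck}$, where
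\[ c=\frac{\delta}{80\log(60/\delta)}. \]
\end{theorem}

Let $H$ be the complete binary tree of height $h\ge1$, with $N=2^h$ leaves. The graph $G$ is obtained from $k$ disjoint copies of $H$ by identifying the $k$ copies of each leaf. We call the resulting $N$ vertices the \emph{leaves} of $G$, and the other vertices \emph{inner}. The formula $F=F_{k,h}$ has a variable $x_u$ for each vertex $u$ of $G$, a variable $z_e$ for each edge $e$, and variables $y_{\ell,1},\dots,y_{\ell,k}$ for each leaf $\ell$. Its clauses are:
\begin{itemize}
\item for each edge $e=uv$, the four clauses expressing $x_u\oplus x_v\oplus z_e=0$;
\item for each leaf $\ell$ and each $i\in[k]$, the clause $\neg y_{\ell,i}\vee x_\ell$;
\item for each $i\in[k]$, the clause $C_i=\bigvee_{\ell}y_{\ell,i}$.
\end{itemize}
The clauses $C_i$ are \emph{long} and the others are \emph{short}. We have $n=(4k+1)N-3k$, so $2N\le n\le 5kN$. For a vertex $u$, let $\st(u)=\{x_u\}\cup\{z_e\mid u\in e\}$. Flipping all variables of $\st(u)$ preserves every parity constraint.

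After some basic facts in Section~\ref{sec:basic}, we study \emph{thin} sets of variables in Section~\ref{sec:thin}. We show that a sequence of thin sets cannot lose many leaves if it loses only a few at a time. Section~\ref{sec:safe} uses this to select a set of \emph{safe} leaves, depending on the vtrees. Section~\ref{sec:model} shows that a small circuit has a model that reaches only nodes with thin sets of variables. In Section~\ref{sec:proof} we follow this model from the root. We can always take one more step while losing at most $k$ safe leaves, so we never arrive at a sink, which is absurd.

\subsection{Preliminary observations}
\label{sec:basic}

\begin{lemma}
\label{lem:width}
For $k\ge3$, the short clauses of $F$ form a formula of primal treewidth at most $k$, and $F$ has incidence treewidth at most $2k$.
\end{lemma}
\begin{proof}
Give each node of $H$ the bag of its copies. Let $v$ be a child of $w$, and write $v_j,w_j$ for their $j$-th copies. If $v$ is a leaf, insert the bag $\{v,w_1,\dots,w_k\}$ between the bags of $w$ and $v$. Otherwise insert, from $w$ to $v$, the bags $\{v_1,\dots,v_j,w_j,\dots,w_k\}$ for $j=1,\dots,k$. This is a tree decomposition of $G$ with bags of size at most $k+1$.

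Replace each $u$ by $x_u$, and attach the bags $\{x_u,x_v,z_{uv}\}$ and $\{x_\ell,y_{\ell,i}\}$ as new leaves. This proves the first claim. Next attach, for each short clause, a bag containing the clause and its variables. Such a bag has size at most $4\le k+1$. Adding the $k$ long clauses to all bags proves the second claim.
\end{proof}

The next lemma is a standard property of decDNNF, see for instance~\cite{Razgon25}.

\begin{lemma}
\label{lem:sub}
Let $\alpha$ be a node of a decDNNF computing $F$, and let $\tau$ be a model reaching $\alpha$. If $\tau'$ agrees with $\tau$ outside $\var(\alpha)$, then $\tau'$ is a model if and only if $f_\alpha(\tau')=1$. In particular, $f_\alpha(\tau)=1$.
\end{lemma}
\begin{proof}
Let $P$ be a path by which $\tau$ reaches $\alpha$. The root has value $1$ under $\tau$. Going down $P$, so do all nodes of $P$ and both successors of each $\wedge$-node of $P$.

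Consider a node of $P$ before $\alpha$. If it is a decision node, its variable is outside $\var(\alpha)$, so $\tau'$ selects the same edge as $\tau$. If it is an $\wedge$-node, its other successor has no variable in $\var(\alpha)$, and so has value $1$ under $\tau'$ too. Under $\tau'$, each node of $P$ therefore has the same value as the next one, and the root has value $f_\alpha(\tau')$.
\end{proof}

\begin{corollary}
\label{cor:parity}
Let $\tau,\tau'$ be two models reaching the same node $\alpha$, and let $e=uv$ be an edge of $G$. The sum modulo $2$ of the variables in $\{x_u,x_v,z_e\}\cap\var(\alpha)$ is the same under $\tau$ and $\tau'$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:sub}, $f_\alpha(\tau')=1$, and so the assignment equal to $\tau'$ on $\var(\alpha)$ and to $\tau$ elsewhere is a model. Both this assignment and $\tau$ satisfy the parity constraint of $e$, and they agree outside $\var(\alpha)$.
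\end{proof}

\paragraph{Parameters.} For the rest of Section~\ref{sec:lb}, fix $\delta\in(0,1]$ and put
\[
\gamma=\frac{\delta}{10},\qquad
\varepsilon=\frac{\gamma}{2\log(6/\gamma)},\qquad
b=\lfloor\varepsilon h\rfloor,\qquad p=kb,
\]
\[
R=N^{\gamma},\qquad L=R^3/10,\qquad m=\lceil5\gamma h\rceil,\qquad M=2^m.
\]
We choose $A$, depending only on $\delta$, so that $k\ge3$ and $h\ge A\log k$ imply $\varepsilon h\ge4$ and $R\ge100kh$. We then have
\begin{equation}
\label{eq:param}
k\le p\le R/100,\qquad R^5\le M\le2R^5,\qquad N\ge N^\delta=R^{10},\qquad 1\le m<h.
\end{equation}

\subsection{Thin sets}
\label{sec:thin}

A set $X\subseteq\var(F)$ \emph{cuts} an edge $e=uv$ of $G$ if it contains some but not all of $x_u,x_v,z_e$. It is \emph{thin} if the edges that it cuts contain no matching of size $p$.

The proof of the following lemma adapts the three-branch argument that Parsons~\cite{Parsons78} used for searching trees.

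\begin{lemma}
\label{lem:order}
Let $\ell_1,\dots,\ell_r$ be distinct leaves. Suppose that for every $s\in[r]$ there is a thin set $X_s$ such that the equivalence
\[ x_{\ell_j}\in X_s\iff j>s \]
holds for all but at most $2p$ indices $j\in[r]$. Then $r\le L$.
\end{lemma}
\begin{proof}
Fix $s$, take a maximal matching among the edges cut by $X_s$, and let $U$ be its set of endpoints. Then $|U|<2p=2kb$, and every cut edge has an end in $U$. Some copy of $H$ has fewer than $2b$ inner vertices in $U$. Let $S_s$ be the corresponding set of nodes of $H$. Call $\ell_j$ \emph{exceptional for $s$} if it lies in $U$ or if $j$ violates the equivalence. At most $4p$ leaves are exceptional for $s$.

Suppose that $j\le s<j'$ and that $\ell_j,\ell_{j'}$ are not exceptional for $s$. Then $x_{\ell_j}\notin X_s$ and $x_{\ell_{j'}}\in X_s$, so the path between these leaves in the chosen copy contains a cut edge. This edge has an end in $U$, which is neither of the two leaves. Hence
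\begin{equation}
\label{eq:path}
\text{the path from $\ell_j$ to $\ell_{j'}$ in $H$ meets $S_s$.}
\end{equation}

Say that a node $v$ of $H$ is \emph{$g$-heavy}, with witness $s$, if $H_v$ contains more than $4p$ of the leaves $\ell_1,\dots,\ell_s$, more than $4p$ of the leaves $\ell_{s+1},\dots,\ell_r$, and at least $g$ nodes of $S_s$. No leaf is $g$-heavy for any $g$, and no node is $2b$-heavy.

Suppose that $H_v$ contains three distinct $g$-heavy nodes $v_1,v_2,v_3$ of equal height, with witnesses $s_1\le s_2\le s_3$. Then $H_{v_1}$ contains a leaf $\ell_j$ with $j\le s_2$, and $H_{v_3}$ contains a leaf $\ell_{j'}$ with $j'>s_2$, neither of them exceptional for $s_2$. The path between them lies in $H_v$ and avoids $H_{v_2}$. By~\eqref{eq:path}, it contains a node of $S_{s_2}$. Thus $v$ is $(g+1)$-heavy with witness $s_2$.

We now prove by induction on $g$ that if a node $v$ of height $d$ is not $g$-heavy, then the number of listed leaves in $H_v$ is at most
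\[ (8p+1)\,2^{\gamma d}\,(6/\gamma)^g. \]
For $g=0$, note that a subtree with at least $8p+2$ listed leaves has a $0$-heavy root: the index of the $(4p+1)$-th of these leaves is a witness. Now let $v$ be a node that is not $(g+1)$-heavy. If it is not $g$-heavy, the induction hypothesis suffices. Otherwise, every leaf of $H_v$ belongs to the subtree of some node of $H_v$ that is not $g$-heavy but has a $g$-heavy parent. By the previous paragraph, $H_v$ has at most two $g$-heavy nodes of each height, so it has at most four such children of each height $d'<d$. We apply the induction hypothesis to them and conclude with
\[ 4\sum_{d'<d}2^{\gamma d'}\le\frac{4}{2^\gamma-1}\,2^{\gamma d}\le\frac{4}{\gamma\ln2}\,2^{\gamma d}\le\frac6\gamma\,2^{\gamma d}. \]

Finally, the root is not $2b$-heavy, and $(6/\gamma)^{2b}\le2^{\gamma h}=R$ by the choice of $\varepsilon$. So $r\le(8p+1)R^2\le L$ by~\eqref{eq:param}.
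\end{proof}

\subsection{Safe blocks}
\label{sec:safe}

For each node $w$ of $H$ of height $m$, the vertices of $G$ that are copies of nodes of $H_w$ form a \emph{block}. There are $N/M$ blocks. Each of them contains $M$ leaves and induces a connected subgraph of $G$. The \emph{variables of a block} are those in the stars of its vertices. A set of variables \emph{contains} a block if it contains all variables of the block, \emph{meets} it if it contains at least one, and \emph{splits} it if it meets it without containing it.

\begin{lemma}
\label{lem:few}
A thin set $X$ splits fewer than $2p$ blocks, and fewer than $2p$ leaves are incident with an edge cut by $X$.
\end{lemma}
\begin{proof}
If $X$ cuts no edge with an end in a given block, then by connectivity it contains all variables of the block or none. So for each split block we can choose a cut edge with an end in that block. The chosen edges are distinct, and two of them can share a vertex only if their blocks belong to sibling nodes of $H$. At least half of them therefore form a matching, which proves the first claim. The second is proved in the same way, by choosing one cut edge at each of the leaves concerned.
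\end{proof}

\begin{lemma}
\label{lem:safe}
Let $\calT$ be a set of at most $n^{1-\delta}$ vtrees. There is a set $\calB$ of at least $N/(2M)$ blocks with the following property. If $\nu$ is a node of a vtree of $\calT$, and some thin set $X\subseteq\var(\nu)$ meets every block of $\calB$, then $\var(\nu)$ contains every block of $\calB$.
\end{lemma}
\begin{proof}
Start with the set $\calB$ of all blocks. While $|\calB|\ge N/(2M)$ and the property fails, perform the following round. Choose $T\in\calT$, a node $\nu$ of $T$ and a set $X$ for which it fails. Delete from $\calB$ all blocks that $\var(\nu)$ does not contain, and \emph{charge} them to $T$. Every round deletes a block, so the process ends.

We claim that each $T$ is charged at most $L$ blocks. Number the rounds that use $T$. Let $\nu_j$ and $X_j$ be the choices made in the $j$-th of them, and let $\calB_j$ be the value of $\calB$ at its start. Let $j<j'$. Both $X_j$ and $X_{j'}$ meet all blocks of $\calB_{j'}$, and $|\calB_{j'}|\ge N/(2M)\ge R^5/4\ge4p$. By Lemma~\ref{lem:few}, they contain a common block. So $\var(\nu_j)$ and $\var(\nu_{j'})$ intersect, and as they come from the same vtree, one includes the other. The first contains every block of $\calB_{j'}$ and the second does not. Hence $\var(\nu_{j'})\subseteq\var(\nu_j)$.

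List the blocks charged to $T$ as $B_1,\dots,B_r$ in order of deletion, breaking ties arbitrarily, and pick a leaf $\ell_i$ in each $B_i$. Let $s\in[r]$, and let $j$ be the round that deletes $B_s$. The set $X_j$ is included in each of $\var(\nu_1),\dots,\var(\nu_j)$, so it contains none of $B_1,\dots,B_s$. It meets each of $B_{s+1},\dots,B_r$, as these belong to $\calB_j$. Whenever $X_j$ does not split $B_i$, we thus have $x_{\ell_i}\in X_j$ if and only if $i>s$. Lemmas~\ref{lem:few} and~\ref{lem:order} give $r\le L$, as claimed.

By~\eqref{eq:param}, the total number of deleted blocks is at most
\[ n^{1-\delta}L\le\frac{5kN}{R^{10}}\cdot\frac{R^3}{10}\le\frac{N}{4R^5}\le\frac{N}{2M}. \]
At least $N/(2M)$ blocks remain, so the process ended because the property holds.
\end{proof}

\subsection{Choosing a model}
\label{sec:model}

Let $Z$ be a decDNNF computing $F$ whose $\wedge$-nodes are guided by a set $\calT$ of at most $n^{1-\delta}$ vtrees. Towards a contradiction, we assume from now on that
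\begin{equation}
\label{eq:small}
\text{$Z$ has at most $2^{p-1}$ nodes.}
\end{equation}
Fix $\calB$ as in Lemma~\ref{lem:safe}. Its blocks and their leaves are called \emph{safe}. There are at least two safe blocks and at least $N/2$ safe leaves. For a node $\alpha$ of $Z$, let
\[ \lost(\alpha)=\{\ell\mid\ell\text{ is a safe leaf and }x_\ell\notin\var(\alpha)\}. \]

\begin{lemma}
\label{lem:model}
There is a model $\tau$ that satisfies at least two literals of each long clause and such that, for every node $\alpha$ reached by $\tau$:
\begin{enumerate}
\item[(i)] $\var(\alpha)$ is thin;
\item[(ii)] fewer than $3pR^4$ safe leaves $\ell$ have $x_\ell\in\var(\alpha)$ and $y_{\ell,i}\notin\var(\alpha)$ for some $i$;
\item[(iii)] if $|\lost(\alpha)|\le L$, then fewer than $k$ of the variables $y_{\ell,i}$ outside $\var(\alpha)$ are true under $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
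Put $q=R^{-4}$ and draw an assignment $\rho$ as follows. The variables $x_u$ are independent and uniform, and $z_{uv}=x_u\oplus x_v$. For a safe leaf $\ell$, set $y_{\ell,i}=x_\ell\wedge\xi_{\ell,i}$, where the $\xi_{\ell,i}$ are further independent bits, each equal to $1$ with probability $q$. For the other leaves, set $y_{\ell,i}=0$.

All short clauses are satisfied. For fixed $i$, the variables $y_{\ell,i}$ at safe leaves are independent, and each is true with probability $q/2$. Divide the safe leaves into two equal halves. The probability that some long clause has no true literal in one of the halves is at most $2k\exp(-qN/8)\le2k\exp(-R^6/8)<1/2$.

Fix a node $\alpha$, and let $E_\alpha$ be the event that $\rho$ is a model reaching $\alpha$ and one of (i)--(iii) fails at $\alpha$. By~\eqref{eq:small} and the union bound, it suffices to prove $\Pr[E_\alpha]\le2^{-p}$.

Partition the leaves counted in (ii) into two sets, which depend only on $\alpha$. The set $\Phi$ consists of those $\ell$ for which $f_\alpha$ implies $x_\ell$, and $\Psi$ consists of the others. We shall use the following fact about any model $\rho$ reaching $\alpha$ and any safe leaf $\ell$:
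\begin{equation}
\label{eq:forced}
\text{if $y_{\ell,i}\notin\var(\alpha)$ and $\rho(y_{\ell,i})=1$, then $\ell\in\lost(\alpha)\cup\Phi$.}
\end{equation}
To see this, suppose that $x_\ell\in\var(\alpha)$ and $f_\alpha(\sigma)=1$. By Lemma~\ref{lem:sub}, the assignment equal to $\sigma$ on $\var(\alpha)$ and to $\rho$ elsewhere is a model. The clause $\neg y_{\ell,i}\vee x_\ell$ then gives $\sigma(x_\ell)=1$.

We distinguish four cases.

\emph{Case 1: $\var(\alpha)$ is not thin.} Take a matching of $p$ cut edges. For each of its edges $uv$, the sum in Corollary~\ref{cor:parity} is equal under $\rho$ to a fixed one of $x_u$, $x_v$ and $x_u\oplus x_v$. These $p$ sums are independent uniform bits. They take the same values in all models reaching $\alpha$, so $\Pr[E_\alpha]\le2^{-p}$.

\emph{Case 2: $|\Phi|\ge p$.} A model reaching $\alpha$ satisfies $f_\alpha$, so it sets $x_\ell=1$ for all $\ell\in\Phi$. This has probability at most $2^{-p}$.

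\emph{Case 3: $|\Psi|\ge2pR^4$.} For each $\ell\in\Psi$, fix one variable $y_{\ell,i}$ outside $\var(\alpha)$. By~\eqref{eq:forced}, a model reaching $\alpha$ sets all these variables to $0$. They belong to distinct leaves, so this has probability at most $(1-q/2)^{2p/q}\le2^{-p}$.

\emph{Case 4: none of the above.} Then (i) and (ii) hold, and we may assume $|\lost(\alpha)|\le L$. The set $K=\lost(\alpha)\cup\Phi$ has size at most $L+p\le R^3/3$. If $E_\alpha$ occurs, then by~\eqref{eq:forced} at least $k$ of the $k|K|$ bits $\xi_{\ell,i}$ with $\ell\in K$ are equal to $1$. Hence
\[ \Pr[E_\alpha]\le\binom{k|K|}{k}q^k\le(3|K|q)^k\le R^{-k}=2^{-\gamma hk}\le2^{-p}. \qedhere \]
\end{proof}

\subsection{Lower bound}
\label{sec:proof}

Fix a model $\tau$ as in Lemma~\ref{lem:model}. A safe leaf $\ell$ is \emph{live} at a node $\alpha$ if $\var(\alpha)$ includes $\st(\ell)$ and all of $y_{\ell,1},\dots,y_{\ell,k}$. We first show that a long clause which is not yet satisfied holds the live leaves together.

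\begin{lemma}
\label{lem:live}
Let $\alpha$ be an $\wedge$-node reached by $\tau$ with $|\lost(\alpha)|\le L$. Every safe block has a leaf that is live at $\alpha$. Moreover, $\alpha$ has a successor $\alpha_1$ such that $x_\ell\in\var(\alpha_1)$ for every leaf $\ell$ that is live at $\alpha$.
\end{lemma}
\begin{proof}
A safe leaf that is not live belongs to $\lost(\alpha)$, or is counted in (ii), or is incident with an edge cut by $\var(\alpha)$. By (i) and Lemma~\ref{lem:few}, the number of such leaves is at most $L+3pR^4+2p<R^5\le M$. This proves the first claim. In particular, there are at least two live leaves.

For a live leaf $\ell$, let $\tau^\ell$ be obtained from $\tau$ by the following changes.
\begin{itemize}
\item Set $y_{\ell,1},\dots,y_{\ell,k}$ to $1$, and set all other $y$-variables of $\var(\alpha)$ to $0$.
\item Set $x_\ell$ to $1$, and set $x_{\ell'}$ to $0$ for all other live leaves $\ell'$.
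\item For each edge $e$ incident with a live leaf, set $z_e$ so that the parity constraint of $e$ holds.
\end{itemize}
The assignment $\tau^\ell$ is a model, and it agrees with $\tau$ outside $\var(\alpha)$. By Lemma~\ref{lem:sub}, both successors $\alpha_1,\alpha_2$ of $\alpha$ have value $1$ under $\tau^\ell$.

The sets $X_1=\var(\alpha_1)$ and $X_2=\var(\alpha_2)$ partition $\var(\alpha)$. For distinct live leaves $\ell,\ell'$, let $\tau^{\ell,\ell'}$ agree with $\tau^\ell$ on $X_1$, with $\tau^{\ell'}$ on $X_2$, and with $\tau$ elsewhere. It satisfies $f_\alpha$, so it is a model by Lemma~\ref{lem:sub}.

By (iii), there is an $i\in[k]$ such that all variables of $C_i$ outside $\var(\alpha)$ are false under $\tau$. If we had $y_{\ell,i}\in X_2$ and $y_{\ell',i}\in X_1$, then $\tau^{\ell,\ell'}$ would falsify $C_i$. So the variables $y_{\ell,i}$ of all live leaves lie in the same part, and we name the successors so that this part is $X_1$. If some live $\ell$ had $x_\ell\in X_2$, then for any other live $\ell'$ the model $\tau^{\ell,\ell'}$ would falsify $\neg y_{\ell,i}\vee x_\ell$.
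\end{proof}

The guiding vtrees are used in the next lemma.

\begin{lemma}
\label{lem:step}
Let $\alpha$ be a node reached by $\tau$ with $|\lost(\alpha)|\le L$. Then $\alpha$ has a successor $\beta$ reached by $\tau$ such that $|\lost(\beta)\setminus\lost(\alpha)|\le k$.
\end{lemma}
\begin{proof}
There are at least $N/2>L$ safe leaves, so $\var(\alpha)\ne\emptyset$ and $\alpha$ is not a sink.

Suppose that $\alpha$ is a decision node, and let $\beta$ be the successor selected by $\tau$. If some $x_\ell\in\var(\alpha)\setminus\var(\beta)$ is not the variable tested at $\alpha$, then flipping $x_\ell$ in $\tau$ does not change the value of $f_\alpha$. By Lemma~\ref{lem:sub} the result is a model, although it violates a parity constraint. Hence $|\lost(\beta)\setminus\lost(\alpha)|\le1$.

Suppose now that $\alpha$ is an $\wedge$-node. Let $\beta=\alpha_1$ be the successor given by Lemma~\ref{lem:live}, and let $\alpha_2$ be the other one. The set $X=\var(\beta)$ meets every safe block, and it is thin by (i). Take a vtree of $\calT$ that guides $\alpha$.

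\emph{Condition (S) holds.} There are siblings $\nu_1,\nu_2$ with $X\subseteq\var(\nu_1)$ and $\var(\alpha_2)\subseteq\var(\nu_2)$. By Lemma~\ref{lem:safe}, $\var(\nu_1)$ contains every safe block. So $\var(\alpha_2)$ meets no safe block, and $\lost(\beta)=\lost(\alpha)$.

\emph{Condition (O) holds.} There is a node $\nu$ with $X\subseteq\var(\nu)$ and $\past(\alpha)\cap\var(\nu)=\emptyset$. By Lemma~\ref{lem:safe}, $\var(\nu)$ contains every safe block, so $\past(\alpha)$ meets none. Call a safe leaf $\ell$ \emph{pinned} if some $y_{\ell,i}$ outside $\var(\alpha)$ is true under $\tau$. Call all other vertices of safe blocks \emph{free}. By (iii), fewer than $k$ leaves are pinned. It thus suffices to prove that $x_u\in X$ for every free vertex $u$.

Let $u$ be free. Obtain $\tau'$ from $\tau$ by flipping all variables of $\st(u)$ and, if $u$ is a leaf, setting $y_{u,1},\dots,y_{u,k}$ to $0$. The short clauses still hold, and each long clause keeps a true literal because it had two. So $\tau'$ is a model. Every changed variable belongs to a safe block or to $\var(\alpha)$, so $\tau'$ agrees with $\tau$ on $\past(\alpha)$. Hence $\tau'$ reaches $\alpha$, and therefore $\beta$. For an edge $e=uv$, exactly $x_u$ and $z_e$ have been flipped among $x_u,x_v,z_e$. By Corollary~\ref{cor:parity} applied to $\beta$, the set $X$ contains both of them or neither. Thus $\st(u)$ is included in $X$ or disjoint from $X$.

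Consider a safe block. It has a leaf $\ell$ that is live at $\alpha$. This leaf is free, and $x_\ell\in X$. Within the block, the inner vertices of each copy of $H$ are free and connected, and every leaf has a neighbour in each copy. So the free vertices of the block induce a connected subgraph. The stars of adjacent vertices intersect, so $X$ includes the stars of all these free vertices.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main}).]
The bound on the incidence treewidth is in Lemma~\ref{lem:width}. We show that assumption~\eqref{eq:small} is impossible.

Let $\alpha_0$ be the root of $Z$. Flipping a single $x_\ell$ in a model violates a parity constraint, so $F$ depends on every $x_\ell$, and $\lost(\alpha_0)=\emptyset$. Take a longest path $\alpha_0,\dots,\alpha_d$ of nodes reached by $\tau$ such that $|\lost(\alpha_{j})\setminus\lost(\alpha_{j-1})|\le k$ for all $j\in[d]$. The sets $\var(\alpha_j)$ decrease along the path, so the sets $\lost(\alpha_j)$ increase.

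List the leaves of $\lost(\alpha_d)$ as $\ell_1,\dots,\ell_r$ in the order in which they become lost, breaking ties arbitrarily. For $s\in[r]$, let $j$ be least with $\ell_s\in\lost(\alpha_j)$, and put $X_s=\var(\alpha_j)$. This set is thin by (i). It contains none of $x_{\ell_1},\dots,x_{\ell_s}$, and it misses fewer than $k\le2p$ of $x_{\ell_{s+1}},\dots,x_{\ell_r}$. Lemma~\ref{lem:order} gives $|\lost(\alpha_d)|\le L$. But then Lemma~\ref{lem:step} extends the path, a contradiction.

So $Z$ has more than $2^{p-1}$ nodes. Since $\varepsilon h\ge4$, we have $p-1\ge k(\varepsilon h-2)\ge\varepsilon kh/2$. Since $n\le5kN\le N^2$, it follows that
\[ 2^{p-1}\ge N^{\varepsilon k/2}\ge n^{\varepsilon k/4}=n^{ck}. \qedhere \]
\end{proof}

Applying the theorem with $\delta=1$ to the formulas $F_{\lfloor k/2\rfloor,h}$, and using Lemma~\ref{lem:classes}, we answer the question of~\cite{CR25} and recover both bounds of~\cite{CCR17}.

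\begin{corollary}
\label{cor:one}
For every $k\ge6$, there are infinitely many CNF-formulas of incidence treewidth at most $k$ on which structured $\adfbdd$, structured decDNNF and $\adobdd$ all need size $n^{\Omega(k)}$, where $n$ is the number of variables.
\end{corollary}

By Lemma~\ref{lem:width}, deleting $k$ clauses from $F_{k,h}$ leaves primal treewidth at most $k$. Hence the upper bound of~\cite{CR25} for structured $\adfbdd$ cannot be made FPT when the number of deleted clauses is a second parameter.

\section{Upper bound with more vtrees}
\label{sec:ub}

We now show that the formulas $F_{k,h}$ become easy as the number of vtrees approaches $n$.

\begin{theorem}
\label{thm:upper}
For $k\ge3$ and $0\le d\le h$, the formula $F_{k,h}$ has a decDNNF of size $2^{O(k^2+kd)}n^2$ in which each $\wedge$-node respects one of at most $2^{h-d+1}$ vtrees.
\end{theorem}

We work with the nodes of $H$ of height at least $d$, and call those of height exactly $d$ \emph{terminal}. Section~\ref{sec:short} compiles the short clauses below such a node. Section~\ref{sec:scan} looks for true literals of the long clauses from left to right, and splits off the subtrees in which they are found in order to forget their positions.

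\subsection{Short clauses}
\label{sec:short}

For a node $v$ of $H$, let $J_v$ be the set of the at most $k$ variables $x_u$ with $u$ a copy of $v$. Let $Y_v$ consist of the sets $J_w$ for all proper descendants $w$ of $v$, the variables $z_e$ for all copies $e$ of edges of $H_v$, and the variables $y_{\ell,i}$ for all leaves $\ell$ of $H_v$. Let $F_v$ be the set of short clauses with a variable in $Y_v$. Then $\var(F_v)\subseteq Y_v\cup J_v$. If $v$ has children $v'$ and $v''$, then $F_v$ consists of $F_{v'}$, $F_{v''}$ and the parity constraints of the $2k$ copies of the edges $vv'$ and $vv''$. We call these the \emph{constraints at $v$}.

For each non-root node $w$ of height at least $d$, fix a vtree $T_w$ whose root separates $Y_w$ from the remaining variables. These are the only vtrees we use, and there are fewer than $2^{h-d+1}$ of them.

Let $v$ be terminal, and suppose that some variables of $Y_v\cup J_v$ have fixed, known values. A \emph{sweep} of $v$ traverses $H_v$ depth-first, tests the other variables of $Y_v\cup J_v$, and rejects when a clause of $F_v$ fails. It remembers its position, the values of $J_w$ for the at most $d+1$ nodes $w$ on the current branch, and the indices $i$ for which it has met a true $y_{\ell,i}$. It can therefore be implemented with $2^{O(k(d+1))}$ decision nodes.

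\begin{lemma}
\label{lem:short}
Let $v$ range over the nodes of height at least $d$, $\sigma$ over the assignments of $J_v$, and $I$ over the subsets of $[k]$. There are decDNNF $D(v,\sigma,I)$, with $2^{O(k(d+1))}N$ nodes in total, such that $D(v,\sigma,I)$ computes $F_v$ after $J_v$ is set to $\sigma$ and all $y_{\ell,i}$ with $i\in I$ are set to $0$. The circuit $D(v,\sigma,I)$ tests only the remaining variables of $Y_v$, and each of its $\wedge$-nodes respects some $T_w$.
\end{lemma}
\begin{proof}
For terminal $v$, use a sweep. Otherwise let $v',v''$ be the children of $v$. Use a decision tree to test the at most $4k$ variables outside $J_v$ that occur in the constraints at $v$. If one of these constraints fails, reject. Otherwise go to $D(v',\sigma',I)\wedge D(v'',\sigma'',I)$, where $\sigma',\sigma''$ are the values read on $J_{v'},J_{v''}$. This $\wedge$-node is decomposable and respects $T_{v'}$. There are at most $2N\cdot4^k$ triples $(v,\sigma,I)$, and each adds $2^{O(k(d+1))}$ nodes.
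\end{proof}

\subsection{Long clauses}
\label{sec:scan}

\begin{proof}[Proof (of Theorem~\ref{thm:upper}).]
We describe the circuit as a procedure that handles the nodes of height at least $d$ in post-order. It maintains a set $I$ of \emph{pending} indices, initially $[k]$. A handled node is \emph{stored} until its parent has been handled. A stored node $w$ is either \emph{open}, with a label $I_w\subseteq[k]$, or \emph{closed}, in which case the values of $J_w$ are kept. A node $v$ is handled as follows.
\begin{enumerate}
\item If $v$ is terminal, test the variables $y_{\ell,i}$ with $\ell$ in $H_v$ and $i\in I$, in a fixed order, until one is true. If none is true, $v$ is open with label $I$. Otherwise continue with a sweep of $v$, using a separate sweep for each of the at most $k2^d$ stopping points. Then remove from $I$ every $i$ such that some $y_{\ell,i}$ with $\ell$ in $H_v$ is true, and declare $v$ closed.
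\item If $v$ is not terminal and both children are open, then $I$ has not changed within $H_v$. Declare $v$ open with label $I$.
\item If $v$ is not terminal and has a closed child, test the untested variables of the constraints at $v$, and reject if one of these constraints fails. If $v$ also has an open child $w$, add an $\wedge$-node. One of its successors is $D(w,\sigma,I_w)$, where $\sigma$ gives the values just read on $J_w$, and the other continues the procedure. In either case, declare $v$ closed.
\end{enumerate}
After the root has been handled, accept if and only if $I=\emptyset$. The \emph{state} consists of $I$ and the data of the stored nodes. Two runs that arrive at the same node of $H$ in the same state continue in the same subcircuit.

Say that a variable is \emph{used} once it has been tested or left to one of the circuits $D(w,\sigma,I_w)$. The following statements are preserved by each step.
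\begin{itemize}
\item For a closed stored node $w$, all of $Y_w\cup J_w$ is used, and $F_w$ is enforced by the earlier tests and conjuncts.
\item For an open stored node $w$, the used variables of $Y_w\cup J_w$ are exactly the $y_{\ell,i}$ with $i\in I_w$, and all of them were tested and found false.
\item No other variable is used.
\item If $i\in I$, then all variables of $C_i$ in the stored subtrees were found false. If $i\notin I$, then a true literal of $C_i$ has been found.
\end{itemize}
The state thus determines the set of used variables, and no step uses a variable again. So the circuit is read-once and its $\wedge$-nodes are decomposable. In step~3, one successor of the $\wedge$-node has all its variables in $Y_w$ and the other has none there, so the node respects $T_w$. The circuit rejects only assignments that falsify a clause. If it accepts, then $I=\emptyset$ and the root is closed, so all clauses hold. Hence it computes $F_{k,h}$.

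It remains to count the states on arrival at a given node $v$. The stored nodes are determined by $v$, and there are at most $h+1$ of them. For each $i\in[k]$, record either that $i$ is pending or the stored node in whose subtree $i$ was removed from $I$. There are at most $(h+2)^k$ such records. A record determines $I$. It determines the closed nodes, which are the at most $k$ nodes that it names. It also determines the label of an open node $w$, which consists of the pending indices and those removed to the right of $w$. The values kept for the closed nodes take at most $k^2$ bits.

There are therefore at most $(h+2)^k2^{k^2}$ states for each of fewer than $2N$ nodes, and one step from one state takes $2^{O(k(d+1))}$ circuit nodes. Finally,
\[ (h+2)^k\le2^{k^2+(\log(h+2))^2}=2^{k^2}\cdot O(N). \]
Together with Lemma~\ref{lem:short}, this gives size $2^{O(k^2+kd)}N^2$.
\end{proof}

For $d=0$, we obtain size $2^{O(k^2)}n^2$ with at most $2N\le n$ vtrees. So $n^{1-\delta}$ cannot be replaced by $n$ in Theorem~\ref{thm:main}. Taking $k=\lfloor\sqrt h\rfloor$ in the two theorems gives a separation that involves no parameter.

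\begin{corollary}
\label{cor:sep}
There is an infinite family of CNF-formulas that have decDNNF of size polynomial in their number $n$ of variables, but whose $n^{1-\delta}$-guided decDNNF have size $n^{\Omega(\sqrt{\log n})}$ for every fixed $\delta\in(0,1]$. In particular, this bound holds for structured $\adfbdd$.
\end{corollary}

\section{Future research}
\label{sec:future}

For fixed $k$ and $\delta\in(0,1)$, and large $h$, Theorems~\ref{thm:main} and~\ref{thm:upper} place the size of the smallest $n^{1-\delta}$-guided decDNNF for $F_{k,h}$ between $n^{\Omega(\delta k/\log(2/\delta))}$ and $2^{O(k^2)}n^{2+O(\delta k)}$. The logarithmic factor comes from Lemma~\ref{lem:order}, and we do not know whether it can be removed.

A second question is the exact cost of making a decDNNF structured. A decDNNF of size $s$ has an equivalent FBDD of size $s^{O(\log s)}$~\cite{BLRS13}, and every FBDD is a structured $\adfbdd$. Corollary~\ref{cor:sep} shows that size $s^{\Omega(\sqrt{\log s})}$ is sometimes necessary. It would be interesting to close this gap.

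\end{document}
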